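# Symmetric, Monotone, or PPAD-Hard: A Dichotomy for Multi-Class Congestion Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader in a Stackelberg congestion game with several vehicle classes must anticipate a multi-class Wardrop equilibrium. Two classical conditions on link costs, symmetry and monotonicity, make such an equilibrium computable. We show that they mark the exact boundary of tractability, unless PPAD is solvable in polynomial time. Fix a finite family of smooth, positive, nondecreasing link cost functions, subject to mild regularity conditions. Call it *tame* if, within each group of mutually interacting classes, it is symmetric or monotone after weighting the classes. Call it *wild* otherwise.

For a tame family, an $\varepsilon$-equilibrium can be found in time polynomial in $1/\varepsilon$ and the network size, with numbers written in unary. For every wild family we prove three negative results, on acyclic, toll-free networks with at most two routes per trip. First, finding an $\varepsilon$-equilibrium is PPAD-hard for a constant $\varepsilon>0$. Second, in some network the imitative logit dynamic (ILD) fails to converge from almost every initial point, however small its step size. Third, predicting the limit of ILD is PSPACE-hard even when convergence is promised.

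When all classes share one travel time, tameness means constant passenger-car equivalents, and it is necessary and sufficient for small-step ILD to converge in every network. This gives a negative answer, for their mixed-autonomy cost function, to a convergence question of Li et al. (2022).

## 1 Introduction

A planner who sets tolls or builds roads must predict how travelers will respond. In a Stackelberg congestion game (SCG), the prediction is a Wardrop equilibrium (WE). With one vehicle class, a WE solves a convex program (Beckmann et al., 1956). Real traffic mixes cars with trucks, autonomous with human-driven vehicles, and coordinated fleets with independent drivers. These classes delay one another unequally, and the convex program is usually lost.

### 1.1 Challenges

Two conditions have supported multi-class traffic assignment since the 1970s. Under *symmetry*, the game has a potential function (Dafermos, 1972). Under *monotonicity*, it is a monotone variational inequality (Smith, 1979; Dafermos, 1980). Many natural cost functions satisfy neither (Toint and Wynter, 1996; Marcotte and Wynter, 2004).

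The failure of a sufficient condition does not make a model unusable. A modeler has a few classes and a few fixed cost formulas, often small modifications of the Bureau of Public Roads (BPR) function. Hardness results for unrestricted games say nothing about such a model. Some third condition might cover it.

### 1.2 Motivation

Li et al. (2022) replace the equilibrium constraint of an SCG by the limit of the imitative logit dynamic (ILD). They note that this limit also selects among multiple equilibria. In their Appendix B, they extend the formulation to mixed autonomy, using a cost function of Bahrami and Roorda (2020). They expect their convergence theorem to extend, caution that its cocoercivity hypothesis may depend on the application, and leave convergence open. Their conclusion asks how a leader could anticipate a non-unique equilibrium, and whether other evolutionary dynamics would converge.

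We study these questions as properties of the cost functions alone. For which cost functions can a leader, in every network, compute an equilibrium, rely on travelers to reach one, and predict which one they reach?

### 1.3 Main contributions

We classify all finite families of cost functions that satisfy Assumption 3.1 (smoothness, costs nondecreasing in every flow, and mild growth, computability and nondegeneracy conditions). A family is *tame* if each group of mutually interacting classes is symmetric or monotone up to class weights. Otherwise it is *wild*.

1. **Computation.** Tame families admit an algorithm polynomial in $1/\varepsilon$ and the unary input size (Theorem 4.2). Every wild family is PPAD-hard at a constant accuracy that depends on the family (Theorem 6.1).
2. **Convergence.** Every wild family has a network in which all equilibria are unstable. In it, for each step size in $(0,1]$, ILD fails to converge from almost every initial point (Theorem 6.2).
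3. **Anticipation.** For every wild family, evaluating the leader's cost at the limit of ILD is PSPACE-hard, even when the limit is promised to exist (Theorem 6.3).

The three negative results follow from one simulation theorem. Any violation of both classical conditions, however slight, can be amplified until the network imitates an arbitrary binary game with affine costs. The imitation holds at equilibrium and along the entire ILD trajectory from the uniform strategy.

The criterion is easy to apply (Section 7). The mixed-autonomy function in Li et al. (2022) is wild for every rational capacity gain $\eta\in(0,3]$. Competing fleets under the standard BPR function are tame when there are at most five, and wild when there are six or more.

### 1.4 Organization

Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 defines the classification and treats tame families. Section 5 develops the simulation, and Section 6 draws its consequences. Section 7 gives applications, and Section 8 concludes. The longer proofs are in the appendices.

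### 1.5 Notation

The entrywise product is $\circ$, the all-ones vector is $\mathbf 1$, and $E_{ij}$ is a matrix unit. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. A square matrix $N$ is *diagonally stable* if there is a positive diagonal $W$ with $z^{\mathsf T}WNz>0$ for all $z\ne0$. Such a matrix has positive determinant, since its eigenvalues have positive real parts. Constants and polynomials may depend on the cost family.

## 2 Related Work

### 2.1 Multi-class assignment

Marcotte and Wynter (2004) study weakened monotonicity conditions on the cost mapping of a given instance. Mehr and Horowitz (2020) and Lazar et al. (2021) analyze mixed autonomy, where variation in the capacity gain across roads affects the uniqueness and efficiency of equilibria. Yi and Wei (2026) treat altruistic autonomous vehicles. Harker (1988) combines fleets with independent drivers. Altman et al. (2002) use monotonicity to prove uniqueness for competing fleets under low-degree polynomial costs.

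Asking which cost families guarantee a property in all games follows Harks and Klimm (2012). They answered that question for the existence of pure equilibria in weighted atomic games.

### 2.2 Complexity of equilibrium

The closest result is by Klimm and Warode (2020). They prove PPAD-completeness of multi-class WE with class-specific affine costs, with the number of classes part of the input. Meunier and Pradeau (2019) give a polynomial algorithm for affine costs when the numbers of classes and nodes are both fixed.

Our hardness result holds for a fixed number of classes, as few as two, at constant accuracy, and for each wild family separately. The two classes may even experience identical costs. We reduce from Rubinstein (2018).

### 2.3 Complexity of learning dynamics

Jordan (1993) gave the three-player unstable game that we embed; see also Hart and Mas-Colell (2003). Andrade et al. (2021, 2023) show that replicator dynamics in unrestricted matrix games can imitate general dynamical systems and Turing machines. PSPACE-hardness is known for sink equilibria (Fabrikant and Papadimitriou, 2008) and for equilibrium selection by homotopy methods (Goldberg et al., 2013). In single-class routing, large steps can make multiplicative weights chaotic (Chotibut et al., 2020). The instability found here persists as the step size tends to zero.

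Our gadgets borrow an idea from electrical network synthesis, where general linear responses are assembled from transformers, negative resistors and nonreciprocal elements (Carlin and Youla, 1961).

## 3 Problem Formulation

### 3.1 Lower level: multi-class congestion game

Fix a finite set $\mathcal M$ of classes and a finite *cost family* $\mathcal F$ of maps $f:\mathbb R_+^{\mathcal M}\to(0,\infty)^{\mathcal M}$. The Jacobian $\nabla f$ has entries $\partial f_m/\partial y_{m'}$. Let
$$\mathcal J=\{\nabla f(y): f\in\mathcal F,\ y\in\mathbb Q_{>0}^{\mathcal M}\}.$$
The following assumption holds throughout.

**Assumption 3.1.**

(i) Each $f\in\mathcal F$ is twice continuously differentiable, and $f$ and its first two derivatives grow at most polynomially.

(ii) For rational $y$, the value $f(y)$ can be computed within error $\delta$ in time polynomial in $1/\delta$, $\|y\|$ and the encoding length of $y$.

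(iii) Every $J\in\mathcal J$ has nonnegative entries. For each class $m$, some $J\in\mathcal J$ has $J_{mm}>0$.

A *network over $\mathcal F$* is a directed graph with a list of commodities. Link $a$ has a function $f_a\in\mathcal F$, a time scale $\tau_a>0$, a capacity $v_a>0$ and tolls $\beta_{m,a}\ge0$. If $x_a$ is its vector of class flows, its cost to class $m$ is
$$u_{m,a}=\tau_a f_{a,m}(x_a/v_a)+\beta_{m,a}.$$

Commodity $i$ has an origin, a destination, a class $m(i)$ and a demand $d_i>0$. Its route set $\mathcal K_i$ contains all simple paths from its origin to its destination. A strategy $p$ gives the share $p_{ik}$ of commodity $i$ on route $k$. The route cost $c_{ik}(p)$ is the sum of $u_{m(i),a}$ over the links of $k$.

**Definition 3.2.** A strategy $p$ is an *$\varepsilon$-WE* if $p_{ik}>0$ implies $c_{ik}(p)\le(1+\varepsilon)\min_{k'\in\mathcal K_i}c_{ik'}(p)$. A WE is a $0$-WE.

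In computational statements, the network data are rational, with numerators and denominators written in unary. We call a network *elementary* if it is acyclic, has no tolls, and gives every commodity at most two routes.

ILD with step size $r>0$ is the iteration
$$p_{ik}^{t+1}=\frac{p_{ik}^t\exp(-r\,c_{ik}(p^t))}{\sum_{k'\in\mathcal K_i}p_{ik'}^t\exp(-r\,c_{ik'}(p^t))}.$$

**Lemma 3.3.** If ILD converges from a strictly positive initial strategy, then its limit is a WE.

*Proof.* If $c_{ik}>c_{ik'}$ at the limit, then $p^t_{ik}/p^t_{ik'}\to0$, so $p^t_{ik}\to0$. ∎

### 3.2 Upper level: anticipation

The leader's decision $z\in\mathcal Z$ sets tolls or capacities. Given an initial strategy $p^0$, the formulation of Li et al. (2022) is
$$\min_{z\in\mathcal Z}\ l(x^*;z),\qquad\text{where $x^*$ is the link flow of }\lim_{t\to\infty}p^t. \tag{1}$$
This formulation needs the limit to exist, and solving it needs the limit to be predictable.

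## 4 Tame and Wild Families

Draw an arc from class $m'$ to class $m$ if $J_{mm'}>0$ for some $J\in\mathcal J$. A *block* is a strongly connected component of this graph.

**Definition 4.1.** A block $\mathcal B$ is

- *symmetric* if there is a positive diagonal $W$ such that $WJ_{\mathcal{BB}}$ is symmetric for all $J\in\mathcal J$;
- *monotone* if there is a positive diagonal $W$ such that $\sigma^{\mathsf T}WJ_{\mathcal{BB}}\sigma\ge0$ for all $J\in\mathcal J$ and all $\sigma\in\mathbb R^{\mathcal B}$.

The family is *tame* if each block is symmetric or monotone. Otherwise it is *wild*.

By continuity, these properties extend from $\mathcal J$ to the Jacobians at all points. The positive half of the dichotomy follows from standard algorithms.

**Theorem 4.2.** If $\mathcal F$ is tame, then an $\varepsilon$-WE of any network over $\mathcal F$ can be computed in time polynomial in $1/\varepsilon$ and the unary size of the network.

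*Proof.* See Appendix A.

## 5 Wild Families as Simulators

We first construct arbitrary linear interactions algebraically (Section 5.1). We then realize them in networks (Section 5.2) and control the error (Section 5.3).

### 5.1 Gadgets

**Definition 5.1.** A *gadget* has finitely many variables $i$, each with a class $m(i)$, and finitely many *hubs* $e$. Each hub has a weight $\lambda_e>0$, a matrix $J^e\in\mathcal J$ and an integer vector $\sigma^e$ indexed by the variables. The gadget's matrix is
$$Q_{ij}=\sum_e\lambda_e\,\sigma^e_i\sigma^e_j\,J^e_{m(i)m(j)}. \tag{2}$$
The variables are divided into *terminals* $T$, all of one class, and a possibly empty set $I$ of *internal* variables. We require $Q_{II}$ to be diagonally stable. The gadget's *response* is the Schur complement $Q_{TT}-Q_{TI}Q_{II}^{-1}Q_{IT}$.

The response is the interaction that the terminals feel after the internal variables have equilibrated.

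**Proposition 5.2.** If $\mathcal F$ is wild, then there is a class $m_0$ such that every real square matrix is the response of a gadget with terminals of class $m_0$.

*Proof.* See Appendix B.1.

The failure of monotonicity yields a negative scalar response, and hence all symmetric matrices. The failure of symmetry supplies the rest.

For example, suppose two classes share a travel time, and a class-1 vehicle counts as $\mu_1$ class-2 vehicles at one operating point and as $\mu_2>\mu_1>0$ at another. Take a class-1 terminal, a class-2 internal variable, and two hubs with vectors $(1,n_1)$ and $(1,n_2)$. With normalized weights, the response is
$$\frac{(n_2-n_1)(\mu_1n_2-\mu_2n_1)}{n_1^2+n_2^2}.$$
It is negative whenever $1<n_2/n_1<\mu_2/\mu_1$. Such integers exist however close $\mu_1$ and $\mu_2$ are.

### 5.2 From gadgets to networks

Two obstacles separate gadgets from networks. A route cannot traverse a link several times, and shared links can create unintended routes. Short local trips remove both obstacles.

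A *binary* commodity has two routes, labeled 0 and 1. Write $p_i$ for its share on route 1, and put
$$\xi_i=d_i(p_i-\tfrac12),\qquad \theta_i=\log\frac{p_i}{1-p_i},\qquad \Delta_i=c_{i1}-c_{i0}.$$
Then ILD reads $\theta_i^{t+1}=\theta_i^t-r\Delta_i(p^t)$.

A *layout* has node-disjoint *core links*, each a corridor link or a hub link, and two kinds of binary commodities.

- Each route of a *through commodity* traverses a possibly empty sequence of corridor links. Every corridor link lies on exactly one such route.
- Route 0 of a *local commodity* traverses one corridor link, and its route 1 traverses one hub link.

Each of these commodities has its own origin and destination. Its routes are completed by private *connector* links.

The graph is acyclic and has no unintended routes. Indeed, a path can leave a corridor only toward a destination, which has no outgoing link. A hub link can be entered only from an origin and left only toward a destination. We may also add *captive* commodities from the tail to the head of a core link. Their only route is that link.

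Give each core link $a$ a weight $\lambda_a>0$ and a matrix $J^a\in\mathcal J$. Let $\sigma^a_i$ be $1$, $-1$ or $0$ according as $a$ lies on route 1 of $i$, on route 0, or on neither. Formula (2), summed over the core links, defines the layout's matrix $\hat Q$.

**Lemma 5.3.** For every gadget there are $\alpha,K_0>0$, a positive diagonal $W$, and a layout whose corridor links have a common weight $K$, with the following properties for all $K\ge K_0$.

(i) The terminals are through commodities. We call the other binary commodities *hidden*.

(ii) The hidden principal block $N$ of $\hat Q$ satisfies $z^{\mathsf T}WNz\ge\alpha\,z^{\mathsf T}Wz$.

(iii) The Schur complement of $N$ in $\hat Q$ equals the gadget's response plus $O(1/K)$.

*Proof.* See Appendix B.2.

**Lemma 5.4.** Take a layout whose matrices $J^a$ belong to a fixed finite subset of $\mathcal J$, together with integer demands, a vector $\hat b$ and $\nu>0$. There is an elementary network over $\mathcal F$ with these binary commodities in which
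$$\Delta=\hat Q\xi+\hat b+\rho(\xi),\qquad |\rho_i|\le\nu,\quad\|\nabla\rho_i\|_1\le\nu$$
at all feasible $\xi$. Each $\rho_i$ depends only on commodity $i$ and those sharing a link with it.

Suppose $X\ge2$ bounds $\lambda_a^{\pm1}$, $d_i$, $|\hat b_i|$, $1/\nu$, the number of core links per route and the number of binary commodities per link. Then all numerators, denominators and route costs are bounded by a polynomial in $X$.

*Proof.* See Appendix B.3.

### 5.3 The simulation theorem

An *affine game* is a map $G(p)=Ap+b$ on $[0,1]^n$, with $A$ and $b$ integral. Here $G_i$ is player $i$'s cost of action 1 minus that of action 0. A *$\delta$-solution* is a point at which $G_i(p)>\delta$ implies $p_i=0$, and $G_i(p)<-\delta$ implies $p_i=1$. Put
$$L=1+\max_i\Big(|b_i|+\sum_j\big(|A_{ij}|+|A_{ji}|\big)\Big).$$

**Theorem 5.5.** Let $\mathcal F$ be wild. Given an affine game and $\delta\in(0,1/4]$, one can construct, in time polynomial in $n$ and $L/\delta$, an elementary network with $n$ distinguished binary commodities of unit demand, called terminals. There are also $\varepsilon,\kappa\in(0,1]$, with inverses bounded by a polynomial in $L/\delta$ alone, such that the following hold.

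(a) The terminal shares of every $\varepsilon$-WE form a $\delta$-solution.

(b) For every $r\in(0,1]$, ILD from the uniform strategy satisfies
$$\theta_i^{t+1}=\theta_i^t-r\kappa\big(G_i(p_1^t,\dots,p_n^t)+e_i^t\big),\qquad|e_i^t|\le\delta,$$
for every terminal $i$ and all $t\ge0$. If the terminal shares converge, then the whole strategy converges.

*Proof.* See Appendix B.4.

## 6 Computation, Convergence and Anticipation

The first consequence completes the dichotomy.

**Theorem 6.1.** For every wild family there is a constant $\varepsilon>0$ such that finding an $\varepsilon$-WE of an elementary network is PPAD-hard.

*Proof.* Rubinstein (2018) proves that, for some constant $\varepsilon_0>0$, it is PPAD-hard to find an $\varepsilon_0$-Nash equilibrium of a polymatrix game with degree three, two actions per player and payoffs in $[0,1]$.

In such a game, each player's cost difference is an affine function with at most four nonzero coefficients, all bounded. Multiply these by $\lceil3/\varepsilon_0\rceil$ and round to the nearest integers. This gives an affine game with bounded $L$. Rounding changes each scaled cost difference by at most 2. Hence, in a $1/4$-solution, every action used is within $\varepsilon_0$ of a best response in the original game. Now apply Theorem 5.5(a), whose $\varepsilon$ does not depend on $n$. ∎

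The next result needs no complexity assumption.

**Theorem 6.2.** Let $\mathcal F$ be wild and let $\Lambda\ge2$. There is an elementary network with the following properties.

(i) At every WE, all binary shares lie in $[1/4,3/4]$. Moreover, $\nabla_p\Delta\cdot\operatorname{diag}(k)$ has an eigenvalue with negative real part for every positive vector $k$ with $\max_ik_i\le\Lambda\min_ik_i$.

(ii) For every $r\in(0,1]$, the initial strategies from which ILD converges form a set of Lebesgue measure zero.

*Proof.* See Appendix C.1.

Part (i) reaches beyond ILD. It makes every WE linearly unstable for any smooth adjustment process whose linearization is that of $\dot p_i=-k_i\Delta_i$, with rates within a factor $\Lambda$ of each other.

Part (ii) shows that the objective in (1) can be undefined. Assuming convergence does not remove the leader's difficulty.

**Theorem 6.3.** For every wild family, the following promise problem is PSPACE-hard. The input is an elementary network and one of its links. It is promised that, for every $r\in(0,1]$, ILD from the uniform strategy converges to a WE. It is also promised that the limiting flow on the link is either 0 for all such $r$ or 1 for all such $r$. Decide which.

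*Proof.* See Appendix C.2.

Thus even evaluating the objective of (1) at one decision is PSPACE-hard, for a leader whose cost is the flow on a single link. In Theorems 6.2 and 6.3, rescaling the costs replaces $(0,1]$ by any prescribed interval $(0,\bar r]$.

## 7 Applications

### 7.1 Mixed autonomy

Suppose all classes share one travel time, so that each $f\in\mathcal F$ has identical components. We then regard $f$ as a scalar function. The family has *constant passenger-car equivalents* if there is one vector $w>0$ such that every $f\in\mathcal F$ is a function of $\langle w,y\rangle$ alone.

**Theorem 7.1.** When all classes share one travel time, the following are equivalent.

(a) The family has constant passenger-car equivalents.

(b) The family is tame.

(c) In every network over $\mathcal F$, for all sufficiently small $r$, ILD converges to a WE from every strictly positive initial strategy.

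*Proof.* See Appendix D.

**Example 7.2.** Let $y_1$ and $y_2$ be the autonomous and human-driven flows divided by capacity. Put $s=y_1+y_2$ and $\chi=y_1/s$. The function of Bahrami and Roorda (2020), as used by Li et al. (2022), is
$$f(y)=1+0.15\Big(\frac{s}{1+\eta\chi^2}\Big)^4.$$
Its second term is homogeneous of degree four and smooth away from the origin, so $f$ is twice continuously differentiable. For $s>0$ we have $\partial f/\partial y_2>0$ and
$$\frac{\partial f/\partial y_1}{\partial f/\partial y_2}=\frac{1-2\eta\chi+3\eta\chi^2}{1+3\eta\chi^2}.$$
The numerator is at least $1-\eta/3$, so Assumption 3.1 holds for rational $\eta\in(0,3]$. The ratio is not constant. Theorems 6.1–6.3 therefore apply to this single function, with the same $\eta$ on every link and no tolls.

Theorem 7.1 also shows that the affine family $\{1+y_1+y_2,\ 1+\mu y_1+y_2\}$ is wild for every positive rational $\mu\ne1$.

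### 7.2 Competing fleets

Let the travel time be $\phi(s)=1+0.15s^n$, where $s=\sum_my_m$ and $n\ge2$ is an integer. A fleet operator, who may serve many origin-destination pairs, minimizes the total travel time of its own vehicles. Nash equilibria among operators are the WEs for the marginal costs $f_m(y)=\phi(s)+y_m\phi'(s)$ (Harker, 1988).

**Proposition 7.3.**

(i) The model with $M\ge2$ fleets is tame if and only if $(n-3)(M-1)\le4$.

(ii) The model with one fleet and one class of independent drivers is tame if and only if $n\le10$.

*Proof.* Put $\chi_m=y_m/s$. A fleet's Jacobian row has entries $\phi'(s)\big(1+\mathbb 1_{m=m'}+(n-1)\chi_m\big)$. The independent drivers' row has entries $\phi'(s)$. Each model has one block. It is not symmetric, because $J_{12}/J_{21}$ varies with $\chi$.

(i) Averaging the weights over permutations shows that only $W=I$ needs testing. The quadratic form is affine in $\chi$, so it suffices to test $\chi=(1,0,\dots,0)$. Fix $\sigma_1=a$ and $\sum_{m>1}\sigma_m=b$. Up to the factor $\phi'(s)$, the minimum of the form is
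$$(n+1)a^2+(n+1)ab+\tfrac{M}{M-1}b^2.$$
This is always nonnegative exactly when $n+1\le4M/(M-1)$.

(ii) Put $q=1+(n-1)\chi_1\in[1,n]$ and $W=\operatorname{diag}(1,w)$. The form is proportional to $(q+1)\sigma_1^2+(q+w)\sigma_1\sigma_2+w\sigma_2^2$. It is nonnegative exactly when $|\sqrt{q+1}-\sqrt w|\le1$. One $w$ works for all $q$ exactly when $\sqrt{n+1}-\sqrt2\le2$, that is, when $n\le5+4\sqrt2$. ∎

For the standard power $n=4$, the boundary lies between five and six fleets.

## 8 Conclusion

Symmetry and monotonicity entered traffic assignment as sufficient conditions. Under Assumption 3.1, and allowing for class weights and one-way influence, they are the only way for a cost family to guarantee tractability in every network, unless PPAD is easy. Outside them, ILD can fail to converge, and its limit can be PSPACE-hard to predict. A general guarantee for an SCG with wild costs must therefore use some property of the network or the demand.

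These are worst-case results. The constructions use heavy captive traffic and many origin-destination pairs, and the constant in Theorem 6.1 is small. We have not shown that tameness suffices for ILD to converge when classes have different travel times. Nor have we classified the complexity at exponentially fine accuracy or on planar networks.

## Appendix A: Proof of Theorem 4.2

Assume $\varepsilon\le1$, and process the blocks in topological order. A block's costs depend only on its own flows and those of earlier blocks. It therefore suffices to treat one block with the earlier flows fixed.

Let $\mathcal X$ be the polytope of the block's commodity link flows, defined by flow conservation and $0\le x_{ia}\le d_i$. Put $F_{ia}(x)=W_{m(i)m(i)}\,u_{m(i),a}(x)$. By Assumption 3.1 and the unary encoding, the diameter of $\mathcal X$ and the norm and Lipschitz constant of $F$ are polynomially bounded. For any $\gamma\in(0,1)$, we can find $x\in\mathcal X$ with
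$$\max_{x'\in\mathcal X}\langle F(x),x-x'\rangle\le\gamma \tag{A.1}$$
in time polynomial in the input size and $1/\gamma$, as follows.

- If the block is symmetric, $F$ is a gradient. The Frank–Wolfe method achieves (A.1) without convexity (Lacoste-Julien, 2016).
- If the block is monotone, the method of Nemirovski (2004) finds $x$ with $\langle F(x''),x-x''\rangle\le\vartheta^2$ for all $x''\in\mathcal X$, in time polynomial in the input size and $1/\vartheta$. Taking $x''=x+\vartheta(x'-x)$ bounds the gap in (A.1) by $\vartheta\big(1+\operatorname{Lip}(F)\operatorname{diam}(\mathcal X)^2\big)$.

Both methods tolerate inverse-polynomial evaluation errors.

Every link costs at least $\underline c=\min_{a,m}\tau_af_{a,m}(0)$, which is at least inverse polynomial. Decompose $x$ into paths and cycles. By (A.1), only $O(\gamma/(\varepsilon\underline c))$ flow lies on cycles, or on paths whose cost exceeds the minimum by more than $\varepsilon\underline c/2$. Delete the cycles, and move the flow on those paths to shortest routes.

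For a suitable inverse-polynomial $\gamma$, this changes every route cost by at most $\varepsilon\underline c/4$. Each used route is then within $\varepsilon\underline c$ of the minimum, and the minimum is at least $\underline c$. ∎

## Appendix B: Proofs for Section 5

### B.1 Proof of Proposition 5.2

Let $\mathcal B$ be a block that is neither symmetric nor monotone. By Assumption 3.1(iii), a hub supported on one variable adds a positive amount to that variable's diagonal entry. We call it a *private hub*.

**Step 1: a certificate of non-monotonicity.** Call a nonempty set $\mathcal C\subseteq\mathcal B$ *bad* if there are finitely many $J^e\in\mathcal J$ and $\sigma^e\in\mathbb R^{\mathcal C}$ with
$$\sum_e\sigma^e\circ(J^e_{\mathcal{CC}}\sigma^e)<0\quad\text{in every coordinate.} \tag{B.1}$$

We claim that $\mathcal B$ is bad. Otherwise, the convex cone generated by the vectors $\sigma\circ(J_{\mathcal{BB}}\sigma)$ misses the open negative orthant. Separation gives a nonzero $w\ge0$ with $\sigma^{\mathsf T}\operatorname{diag}(w)J_{\mathcal{BB}}\sigma\ge0$ for all $\sigma$ and $J$.

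Suppose $w_{m'}=0<w_m$. The coefficient of $\sigma_{m'}^2$ in this nonnegative form vanishes. Hence so does the coefficient $w_mJ_{mm'}$ of $\sigma_m\sigma_{m'}$. No arc therefore leads from the zero set of $w$ into its support. Strong connectivity forces $w>0$, so $\mathcal B$ is monotone, a contradiction.

**Step 2: a negative response.** Let $\mathcal C$ be an inclusion-minimal bad set. Since (B.1) is strict and homogeneous, its vectors can be taken integral. Use one variable per class of $\mathcal C$, and these hubs with unit weights. The resulting matrix $Q^0$ satisfies $Q^0\mathbf 1<0$. Add private hubs of small rational weight to obtain $Q=Q^0+D_0$, where $D_0$ is positive diagonal and still $Q\mathbf 1<0$.

We show that every proper principal submatrix $Q_{II}$ is diagonally stable. Barker et al. (1978) prove that a matrix $N$ is diagonally stable if and only if $NX$ has a positive diagonal entry for every nonzero symmetric positive semidefinite $X$.

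Suppose this test fails for $Q_{II}$ and $X=\sum_lx^l(x^l)^{\mathsf T}$. Let $\mathcal C'=\{m:X_{mm}>0\}$. The vectors $x^l$ vanish outside $\mathcal C'$, and for $m\in\mathcal C'$,
$$\sum_lx^l_m(Q^0_{II}x^l)_m\le-(D_0)_{mm}X_{mm}<0.$$
The vectors $\sigma^e\circ x^l$ then show that $\mathcal C'$ is bad. This contradicts minimality.

All proper principal minors of $Q$ are thus positive. Let $D_1=\operatorname{diag}(-Q\mathbf 1)$, a positive diagonal matrix. Since $(Q+D_1)\mathbf 1=0$,
$$0=\det(Q+D_1)=\det Q+\sum_{I\subsetneq\mathcal C}\det Q_{II}\prod_{m\notin I}(D_1)_{mm}.$$
Hence $\det Q<0$. Choose any $m_0\in\mathcal C$ as the terminal, and let $I=\mathcal C\setminus\{m_0\}$. The response is $\det Q/\det Q_{II}<0$.

**Step 3: an asymmetric response.** A *walk* is a sequence of classes $m_0,\dots,m_k$ in $\mathcal B$ together with matrices $J^1,\dots,J^k\in\mathcal J$. Its forward and backward products are
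$$\pi=\prod_jJ^j_{m_{j-1}m_j},\qquad\pi'=\prod_jJ^j_{m_jm_{j-1}}.$$

We claim that some closed walk at $m_0$ has $\pi\ne\pi'$. Suppose not. By strong connectivity, for each $m$ there are walks $U_m$ from $m_0$ to $m$ and $V_m$ from $m$ to $m_0$ with positive forward products. Their concatenation is closed, so their backward products are positive too, and
$$w_m:=\pi(U_m)/\pi'(U_m)=\pi'(V_m)/\pi(V_m)>0.$$
Now concatenate $U_m$, one step from $m$ to $m'$ with any $J$, and $V_{m'}$. Equality of the two products gives $w_mJ_{mm'}=w_{m'}J_{m'm}$. So $\mathcal B$ is symmetric, a contradiction.

Take a closed walk with $\pi\ne\pi'$. Necessarily $k\ge2$. Create variables $0,\dots,k$ with the classes of the walk, and let $0$ and $k$ be the terminals. Hub $j$ has unit weight, matrix $J^j$, and coefficient 1 on variables $j-1$ and $j$. Add private hubs of large rational weight to the internal variables, so that $Q_{II}$ has a positive definite symmetric part.

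The matrix $Q$ is tridiagonal. The off-diagonal entries of its response $R$ are therefore $(-1)^{k-1}\pi/\det Q_{II}$ and $(-1)^{k-1}\pi'/\det Q_{II}$. They differ.

**Step 4: all matrices.** Responses with terminals of class $m_0$ are closed under three operations.

- Scaling all weights by a positive number scales the response.
- Joining gadgets at their terminals adds their responses. The internal block becomes block diagonal and remains diagonally stable.
- For an integer matrix $P$, replacing each $\sigma^e_T$ by $P^{\mathsf T}\sigma^e_T$ turns a response $R$ into $P^{\mathsf T}RP$.

A private hub and Step 2 give scalar responses of both signs. We thus obtain every real multiple of $vv^{\mathsf T}$ for integral $v$, and hence every symmetric matrix.

Exchanging the terminals in Step 3 reverses the sign of $R_{12}-R_{21}$. Scaling and adding a symmetric matrix therefore gives both $E_{12}$ and $-E_{12}$. Nonnegative combinations of the matrices $\pm E_{ij}$ give all matrices. ∎

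The weights in the gadgets for $\pm E_{11}$ and $\pm E_{12}$ are fixed rational functions of finitely many Jacobian entries. By Assumption 3.1 and finite differences, they can be computed to inverse-polynomial accuracy in polynomial time.

### B.2 Proof of Lemma 5.3

Turn each variable $i$ into a through commodity of class $m(i)$. Turn each hub into a hub link with the same weight and matrix.

For each hub $e$ and variable $i$, create $|\sigma^e_i|$ local commodities of class $m(i)$. Each uses the hub link $e$ and a new corridor link. That corridor link lies on route 1 of $i$ if $\sigma^e_i>0$, and on route 0 otherwise. Give it weight $K$ and a matrix with $J_{m(i)m(i)}>0$.

Let $S$ have one row per local commodity, with the single nonzero entry $\operatorname{sign}\sigma^e_i$ in column $i$. Let $E$ be the positive diagonal matrix of the chosen entries $J_{m(i)m(i)}$. Let $Z$ be the interaction matrix that the hub links induce on the local commodities. Then $S^{\mathsf T}ZS=Q$ and, listing through commodities first,
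$$\hat Q=\begin{pmatrix}KS^{\mathsf T}ES&-KS^{\mathsf T}E\\-KES&KE+Z\end{pmatrix}.$$
Eliminating the local commodities leaves
$$S^{\mathsf T}KE(KE+Z)^{-1}ZS=Q+O(1/K).$$
Since $Q_{II}$ is invertible, eliminating the internal variables next proves (iii).

For (ii), weight the internal variables by a diagonal matrix $W_I$ that certifies the stability of $Q_{II}$. Give the terminals weight 1. Give each local commodity the weight of its through commodity, and collect these local weights in $W_{\rm loc}$. Put $W=\operatorname{diag}(W_I,W_{\rm loc})$.

For through flows $\xi$ with $\xi_T=0$ and local flows $\zeta$, the quadratic form of $WN$ is
$$K(S\xi-\zeta)^{\mathsf T}W_{\rm loc}E(S\xi-\zeta)+\zeta^{\mathsf T}W_{\rm loc}Z\zeta.$$
The first term is nonnegative. Where it vanishes, $\zeta=S\xi$, and the second term equals $\xi_I^{\mathsf T}W_IQ_{II}\xi_I$. This is positive unless $(\xi_I,\zeta)=0$. By compactness of the unit sphere, the form is positive definite at some $K_0$. It is nondecreasing in $K$, which proves (ii). ∎

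### B.3 Proof of Lemma 5.4

Write $J^a=\nabla f_a(y_a)$ with $y_a$ positive and rational. Give core link $a$ the function $f_a$, a large integer capacity $v$, and the time scale $\tau_a=\lambda_av$. Add captive commodities so that $x_a=vy_a$ when all binary shares equal $1/2$. Their demands are positive when $v$ is large.

By Taylor's theorem,
$$u_{m,a}=\lambda_av\,f_{a,m}(y_a)+\lambda_a\sum_jJ^a_{m\,m(j)}\sigma^a_j\xi_j+\text{remainder},$$
where the remainder and its gradient are at most $\operatorname{poly}(X)/v$. The linear terms add up to $\hat Q\xi$.

Give each connector any $f\in\mathcal F$ and a large capacity $v'$. If its time scale is $\tau$ and its only commodity has class $m$, its cost is $\tau f_m(0)$. The error in value and gradient is at most $\tau\operatorname{poly}(X)/v'$. Both routes of each binary commodity contain connectors. We can therefore choose connector time scales $\tau\ge1$ that make the constant term of $\Delta_i$ equal to $\hat b_i$.

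Choose $v$, then $v'$, and then round all time scales to a sufficiently fine common grid. Each choice needs only polynomial size in $X$ to bring the total error below $\nu$. The cost of a route depends only on the commodities that use its links, which gives the locality claim. ∎

### B.4 Proof of Theorem 5.5

**Construction.** For each pair $(i,j)$, take $|A_{ij}|$ copies of the gadget with response $\operatorname{sign}(A_{ij})E_{ij}$. Up to relabeling, only four gadgets occur, and each terminal belongs to at most $L$ copies.

Lay out each copy by Lemma 5.3, and concatenate the corridors that belong to the same terminal route. Let $\hat A$ be the Schur complement left after eliminating all hidden commodities. For an integer $K=O(L/\delta)$,
$$\|\hat A-A\|_\infty\le\delta/2.$$

Give the terminals demand 1 and the hidden commodities a large integer demand $D$. Apply Lemma 5.4 with $\hat b=b+A\mathbf 1/2$ on the terminals and $\hat b=0$ elsewhere. Finally, multiply every $\tau_a$ by $\kappa$.

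In this proof, $\Delta$ denotes the cost differences before this last scaling, and $\xi$ denotes the terminal flows. The symbol $\Pi$ stands for bounds that are polynomial in $L/\delta$ and independent of $n$, $D$, $\nu$ and $\kappa$.

Let $z$ collect the signed hidden flows of one copy. Use the norm $\|z\|^2=z^{\mathsf T}Wz$. The copy's hidden cost differences have the form $Nz+B\xi+\rho$. Define its tracking error by $\omega=z+N^{-1}B\xi$. Then
$$\Delta^{\rm hid}=N\omega+\rho. \tag{B.2}$$
Substituting $z=\omega-N^{-1}B\xi$ in the terminal rows gives
$$|\Delta_i-G_i(p)|\le\delta/4+\Pi\max_{\rm copies}\|\omega\|+\nu. \tag{B.3}$$

Fix $\omega_0=1/\Pi\le\delta/4$ so that the right side of (B.3) is at most $\delta/2$ whenever $\nu\le\omega_0$ and all $\|\omega\|\le\omega_0$. We always take $\nu\le\omega_0$. Take $D$ so large that $\|\omega\|\le1$ implies $\|z\|_\infty\le D/4$.

**Part (a).** Once $D$ and $\nu$ are fixed, choose $\varepsilon$ so that $\varepsilon$ times the bound on unscaled route costs is at most $\nu$. At an $\varepsilon$-WE, a commodity that uses route 1 then has $\Delta_j\le\nu$. One that uses route 0 has $\Delta_j\ge-\nu$.

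For a hidden commodity, $|z_j-\omega_j|\le D/4$. So $\omega_j>0$ implies that it uses route 1, and $\omega_j<0$ implies that it uses route 0. In both cases $\omega_j\Delta_j\le\nu|\omega_j|$. By (B.2),
$$\alpha\|\omega\|^2\le\omega^{\mathsf T}WN\omega\le2\nu\sum_jW_{jj}|\omega_j|.$$
Thus $\|\omega\|\le\Pi\nu$, which is at most $\omega_0$ for small $\nu$.

By (B.3), $G_i(p)>\delta$ now implies $\Delta_i>\delta/2>\nu$, and hence $p_i=0$. The other implication is symmetric.

**Part (b).** Put $h=r\kappa D/4$. Choose $\kappa$ so that $h\le\min\{1,\alpha/\|N\|^2\}$ for all four gadgets and all $r\le1$. Then
$$\|I-hN\|^2\le1-2\alpha h+h^2\|N\|^2\le1-\alpha h.$$

We prove by induction that $\|\omega^t\|\le\omega_0$ in every copy. The uniform strategy has $\omega^0=0$. Under the induction hypothesis, $z^t$ and all cost differences are bounded by $\Pi$.

The mean value theorem for the logistic function gives
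$$z^{t+1}=z^t-h\,\Theta^t\Delta^{{\rm hid},t}. \tag{B.4}$$
Here $\Theta^t$ is diagonal, with entries $1-4(\tilde z_j/D)^2\in(0,1]$ for some $\tilde z_j$ between $z^t_j$ and $z^{t+1}_j$. In particular $\|z^{t+1}\|\le\Pi$, and so $\|\Theta^t-I\|\le\Pi/D^2$. For large $D$, it follows that
$$\|I-h\Theta^tN\|\le1-\alpha h/4.$$

Each terminal flow changes by at most $r\kappa|\Delta_i|/4\le h\Pi/D$. Combining this with (B.2) and (B.4),
$$\|\omega^{t+1}\|\le(1-\alpha h/4)\|\omega^t\|+h\Pi(\nu+1/D).$$
Choose $D$ and $\nu$ with $\Pi(\nu+1/D)\le\alpha\omega_0/4$. This closes the induction, and (B.3) gives the claimed recursion.

Now suppose $\xi^t\to\xi^\infty$. With the terminals fixed at $\xi^\infty$, the hidden commodities of a copy have an equilibrium $\bar z$, by Brouwer's theorem. The estimate in part (a) shows that $\bar z$ is interior, so its hidden cost differences vanish. The gradient bound on $\rho$ then gives
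$$\|\Delta^{{\rm hid},t}-N(z^t-\bar z)\|\le\Pi\nu\|z^t-\bar z\|+o(1).$$
If $\Pi\nu\le\alpha/8$, then (B.4) yields
$$\|z^{t+1}-\bar z\|\le(1-\alpha h/8)\|z^t-\bar z\|+o(1).$$
Hence $z^t\to\bar z$.

The parameters are chosen in the order $K$, $\omega_0$, $D$, $\nu$, $\varepsilon$, $\kappa$. They and their inverses are bounded by polynomials in $L/\delta$. ∎

## Appendix C: Proofs for Section 6

### C.1 Proof of Theorem 6.2

**Part (i).** Use the cyclic game $G_i(p)=2p_{i+1}-1$, with indices modulo 3, a version of the game of Jordan (1993). Let $\delta\le1/4$.

In a $\delta$-solution, $2p_2-1>\delta$ would force $p_1=0$, then $p_3=1$, and then $p_2=0$, a contradiction. By symmetry, $|2p_i-1|\le\delta$ for all $i$. Together with the bound $\|z\|_\infty\le D/4$ from Appendix B.4, this places all binary shares of every WE of the simulating network in $[1/4,3/4]$.

Normalize $k$ to have entries in $[1,\Lambda]$, and let $\Gamma$ be the diagonal matrix of its three terminal entries. The characteristic polynomial of $A\Gamma$ is $\lambda^3-8\det\Gamma$, which has two roots with negative real part. By compactness, we can fix $\delta$ so small that $\hat A$ is invertible and $\hat A\Gamma$ has such an eigenvalue for every admissible $\Gamma$.

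This fixes $K$ and the invertible matrix $\hat Q$. We remain free to increase $D$ and to decrease $\nu$ and $\kappa$. Up to the positive factor $\kappa$, the matrix in (i) is $(\hat Q+\nabla\rho)\operatorname{diag}(d_ik_i)$. As $D\to\infty$ and $\nu\to0$, its inverse tends to
$$\begin{pmatrix}\Gamma^{-1}&0\\0&0\end{pmatrix}\hat Q^{-1}=\begin{pmatrix}(\hat A\Gamma)^{-1}&*\\0&0\end{pmatrix},$$
uniformly in $k$ and in the strategy.

These limit matrices form a compact set, and each has an eigenvalue with negative real part. Inversion preserves the sign of the real part of a nonzero eigenvalue. So (i) holds for large $D$ and small $\nu$.

**Part (ii).** In the coordinates $\theta$, the ILD map has Jacobian
$$I-r\,\nabla_p\Delta\cdot\operatorname{diag}\big(p_i(1-p_i)\big).$$
For small $\kappa$, this is invertible everywhere, for every $r\le1$. At a WE, the numbers $p_i(1-p_i)$ lie in $[3/16,1/4]$. By (i), the Jacobian there has an eigenvalue of modulus greater than one.

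Lee et al. (2019, Theorem 2) prove the following. If a continuously differentiable self-map of Euclidean space has an everywhere invertible Jacobian, then the points whose orbits converge to fixed points with such an eigenvalue form a null set.

By Lemma 3.3, every convergent orbit from a strictly positive strategy converges to a WE. That WE is interior, so the orbit also converges in the coordinates $\theta$. The cited theorem therefore applies. The strategies that are not strictly positive form a null set as well. ∎

### C.2 Proof of Theorem 6.3

The following problem is PSPACE-hard. We are given a deterministic Turing machine and the initial contents of a finite binary tape. The machine moves its head at every step, never leaves the tape, and halts at cell 1 in its accepting or rejecting state. We must decide whether it accepts.

We construct an affine game $G=-g$ that runs this machine.

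**Step 1: a game in which one player moves at a time.** For each state $q$ and cell $k$, create a control node $\mathsf S(q,k)$. For each non-halting $q$, cell $k$ and bit $a$, create nodes and arcs
$$\mathsf S(q,k)\to\mathsf R(q,k,a)\to\mathsf W(q,k,a)\to\mathsf S(q',k'),$$
where $q'$ and $k'$ are the next state and cell. Omit the last arc if $k'$ is off the tape. If the transition changes the bit, call its $\mathsf R$ node *marked*, and call its $\mathsf W$ node a *writer* of $1-a$ to cell $k$. Since $k'\ne k$, the control graph has no opposite arcs and no undirected triangles.

There is one player for each control node and one for each cell. For a control node $e$, let $\mathrm{Pre}_e$, $\mathrm{Suc}_e$ and $\mathrm{Oth}_e$ be the sums of the shares of its predecessors, its successors, and all remaining control nodes other than $e$. Its *guard* $\gamma_e$ is $p_k$ for $\mathsf R(q,k,1)$, is $1-p_k$ for $\mathsf R(q,k,0)$, and is 1 otherwise. Let $U_k^a$ be the sum of the shares of the writers of $a$ to cell $k$. Define
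$$g_e=1+8(\mathrm{Pre}_e+\gamma_e-\mathrm{Oth}_e-2)-10\,\mathrm{Suc}_e+\big(16+8\cdot\mathbb 1_{e\text{ marked}}\big)p_e,$$
$$g_k=8(2p_k-1)+9(U_k^1-U_k^0).$$

At a 0–1 vector $s$, call player $j$ *on* if $s_j=1$, and define its *margin* as $(2s_j-1)g_j(s)$. The cell players store the tape. One machine step is represented by the following sequence of sets of control nodes that are on:
$$\{\mathsf S\},\ \{\mathsf S,\mathsf R\},\ \{\mathsf R\},\ \{\mathsf R,\mathsf W\},\ \{\mathsf W\},\ \{\mathsf W,\mathsf S'\},\ \{\mathsf S'\}.$$
If the bit changes, its player flips while the set is $\{\mathsf R,\mathsf W\}$. Along this sequence, $g$ takes the following values.

- A control node that is off has $g_e=1$ if its guard is 1 and the only control node on is one of its predecessors. Otherwise $g_e\le-7$. This uses $\mathrm{Pre}_e\le1$, which holds because there are no triangles.
- An unmarked node that is on has guard 1. Its value is 17 with a predecessor on, 9 alone, and $-1$ with a successor on.
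- A marked node that is on has value 25 with its predecessor on, and 17 alone. With its successor on, its value is 7 before the bit flips and $-1$ afterward.
- A cell has margin $-1$ if a writer of the opposite bit is on. Otherwise its margin is at least 8.

The run therefore gives a finite sequence $s^0,s^1,\dots$ in which $s^{\ell+1}$ differs from $s^\ell$ in one player $i_\ell$. At $s^\ell$, that player has margin $-1$, and every other player has margin at least 7. Also $i_{\ell+1}\ne i_\ell$. At the final vector, all margins are at least 7.

**Step 2: perturbed ILD follows the run.** Measure time so that one day lasts $r\kappa\le1$. Suppose each $\theta_j$ moves with velocity $g_j(p)$, up to an error of $1/4$. The *depth* of player $j$ relative to $s$ is $(2s_j-1)\theta_j$.

Let $L_1$ be one plus the largest sum of the absolute coefficients of any $g_j$, including its constant term. It bounds all speeds. Put
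$$H_0=\log(4L_1),\qquad H=4L_1(4H_0+1)+6.$$

A player with depth at least $H_0$ has its share within $1/(4L_1)$ of $s_j$. So if all depths relative to $s^\ell$ are at least $H_0$, every velocity is within $1/2$ of $g_j(s^\ell)$. If this holds for all players except $i_\ell$, every velocity is within $1/2$ of a convex combination of $g_j(s^\ell)$ and $g_j(s^{\ell+1})$.

We use the following invariant: *relative to $s^\ell$, player $i_\ell$ has depth at least $H/2$, and all other players have depth at least $H$.* From a time at which it holds, the trajectory passes through three stages, some possibly empty.

1. Player $i_\ell$ loses depth at speed at least $1/2$, until its depth falls below $H_0$. All other depths increase.
2. Player $i_\ell$ continues at speed at least $1/2$, until it has depth at least $H_0$ on its new side. This takes time at most $4H_0+1$. Player $i_{\ell+1}$ loses depth at most $L_1(4H_0+1)$. Every other player has margin at least 7 at both $s^\ell$ and $s^{\ell+1}$, so its depth increases.
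3. Player $i_\ell$ gains depth at speed at least 6, until its depth reaches $H$. This takes time at most $H/6+1$. Player $i_{\ell+1}$ loses depth at speed at most $3/2$. All other depths increase.

The total loss of player $i_{\ell+1}$ is at most
$$L_1(4H_0+1)+H/4+3/2=H/2.$$
Its depth thus stays at least $H/2\ge H_0$, which justifies the velocity estimates day by day. The invariant now holds for $\ell+1$.

Once the final vector is reached, all depths increase forever at speed at least 6. The shares therefore converge to that vector.

**Step 3: starting from the uniform strategy.** Add a starter player 0 with $g_0=-1$. Add the term $R(2s_j^0-1)p_0$ to every other $g_j$. Here $R$ is a polynomially bounded positive integer satisfying
$$R/5-L_1\big(2\log(8R)+1\big)\ge H.$$
Apply Theorem 5.5 to the resulting game, with $\delta=1/8$.

The logit $\theta_0$ starts at zero and falls at a speed between $7/8$ and $9/8$. So $p_0\ge1/5$ on all days that begin before time 1. Consider the first day that begins at or after time $2\log(8R)$. By the choice of $R$, every other player then has depth at least $H$ relative to $s^0$.

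From that day on, $Rp_0\le1/8$. The starter term and the simulation error together are at most $1/4$, so Step 2 applies. Also $p_0\to0$.

The terminal shares thus converge for every $r\in(0,1]$. By Theorem 5.5(b) and Lemma 3.3, the whole strategy converges to a WE. Designate a connector on route 1 of the terminal for $\mathsf S(q_{\rm accept},1)$. Its limiting flow is 1 if the machine accepts, and 0 otherwise. Both $n$ and $L$ are polynomial in the size of the machine and its tape, so the reduction runs in polynomial time. ∎

## Appendix D: Proof of Theorem 7.1

**(a) is equivalent to (b).** Every Jacobian has the form $\mathbf 1\nabla f^{\mathsf T}$. By Assumption 3.1(iii), all classes form one block.

Let $W=\operatorname{diag}(w)$. The matrix $w\nabla f^{\mathsf T}$ is symmetric exactly when $\nabla f$ is a multiple of $w$. Its quadratic form is $\langle w,\sigma\rangle\langle\nabla f,\sigma\rangle$, which is nonnegative exactly when $\nabla f$ is a nonnegative multiple of $w$. Since $\nabla f\ge0$, the two conditions agree. They hold at all points exactly when $f(y)=\phi(\langle w,y\rangle)$ for a nondecreasing function $\phi$.

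**(c) implies (b).** This is the contrapositive of Theorem 6.2(ii).

**(a) implies (c).** We use the standard mirror descent argument (see Bauschke et al., 2017, and Li et al., 2022). Put
$$\Phi(p)=\sum_a\int_0^{\langle w,x_a\rangle}\tau_a\phi_a(s/v_a)\,ds+\sum_{m,a}w_m\beta_{m,a}x_{m,a},$$
$$V(p,p')=\sum_iw_{m(i)}d_i\sum_kp_{ik}\log\frac{p_{ik}}{p'_{ik}}.$$
The function $\Phi$ is convex with a Lipschitz gradient, and $\partial\Phi/\partial p_{ik}=w_{m(i)}d_ic_{ik}$. Its minimizers are the WEs.

Substituting the ILD update shows that, for every strategy $p$,
$$r\langle\nabla\Phi(p^t),p^{t+1}-p\rangle=V(p,p^t)-V(p,p^{t+1})-V(p^{t+1},p^t).$$
For small $r$, Pinsker's inequality gives
$$\Phi(p^{t+1})\le\Phi(p^t)+\langle\nabla\Phi(p^t),p^{t+1}-p^t\rangle+V(p^{t+1},p^t)/r.$$
Together with convexity, these yield
$$r\big(\Phi(p^{t+1})-\Phi(p)\big)\le V(p,p^t)-V(p,p^{t+1}).$$

Take $p$ to be a minimizer and sum over $t$. Since $p^0$ is strictly positive, $V(p,p^0)$ is finite, so $\Phi(p^t)\to\min\Phi$. Any cluster point $p^*$ is therefore a minimizer. The sequence $V(p^*,p^t)$ is nonincreasing and tends to zero along a subsequence. Hence $p^t\to p^*$. ∎
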